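# Cyclic Group Frames with a Fixed Number of Inner Products that Approach the Welch Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a prime $n=rm+1$, Thill and Hassibi use the $r$-th powers modulo $n$ to build a tight frame of $n$ vectors in $\mathbb C^m$ with at most $r$ distinct inner products. The only indices at which these frames are known to meet the Welch bound nontrivially are $r=2,4,8$, and it is conjectured that there are no others. We ask for which fixed $r$ the ratio of the coherence to the Welch bound can tend to $1$. We prove that there are infinitely many such $r$, among them $8,10,24,26,32,48,50,\dots$ The proof shows that suitable Paley conference matrices satisfy every multiplicative relation that holds among normalized Gauss sums of order $r$. For $r\ge3$ and $m$ even, we show that the ratio is asymptotically at least $\sqrt{r/(r-1)}$, and that this is sharp exactly when $r$ is prime.

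## I. Introduction: Cyclic Group Frames and the Welch Bound

The *coherence* of unit vectors $f_1,\dots,f_n\in\mathbb C^m$ is $\mu=\max_{i\ne j}|\langle f_i,f_j\rangle|$. The vectors form a *tight frame* if $\sum_i f_if_i^*$ is a scalar matrix, and they are *equiangular* if $|\langle f_i,f_j\rangle|$ is the same for all $i\ne j$.

**Theorem 1 (Welch [1]).** *For $n>m$,*
$$\mu\ \ge\ \mu_W:=\sqrt{\frac{n-m}{m(n-1)}},$$
*with equality exactly for equiangular tight frames.*

We study the following frames of Thill and Hassibi [2].

**Definition 1.** Let $n=rm+1$ be prime, let $\omega=e^{2\pi i/n}$, and let $K$ be the subgroup of $(\mathbb Z/n\mathbb Z)^\times$ of size $m$. The *cyclic frame of index $r$* consists of the vectors $m^{-1/2}(\omega^{ak})_{k\in K}$ for $a\in\mathbb Z/n\mathbb Z$.

This frame is tight. Its inner products are the numbers $c_a=\frac1m\sum_{k\in K}\omega^{ak}$, $a\neq0$, and these depend only on the coset $aK$. The upper bounds in [2] keep $\mu/\mu_W$ below a constant of order $\sqrt r$. We ask how good the *best* frames of a given index are.

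**Definition 2.** Let $L_r=\liminf \mu/\mu_W$, where $n\to\infty$ through the primes $n\equiv1\pmod r$. Let $L_r^+$ and $L_r^-$ be the same limit restricted to even $m$ and to odd $m$, respectively. Odd $m$ occurs only for even $r$.

For which $r$ is $L_r=1$? It is shown in [2] that $L_2=1$ and $L_3\ge\sqrt{3/2}$, and lower bounds for $r=4$ are plotted there.

The exact version of the question is classical. We have $\mu=\mu_W$ precisely when $K$ is a difference set [3]. Paley, Chowla and Lehmer found examples with $r=2,4,8$ (see [4], [5]), though for $r=4$ and $r=8$ it is not known whether there are infinitely many. Apart from the trivial case $m=1$, there are no examples for odd $r$ [4] or for any other $r\le24$ [6], [7], and none are expected. Cyclotomic classes of small order have also been used to come close to the Welch bound [8], [9]. Large values of the sums $c_a$ are studied by Montgomery, Vaughan and Wooley [10]. To our knowledge, $L_r=1$ was not known for any $r\notin\{2,4,8\}$.

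The asymptotic question turns out to have a different answer from the one conjectured for the exact question. Our main result, Theorem 3, says that

> $L_r=1$ whenever $r-1$ is a prime power and either $8\mid r$, or $r\equiv2\pmod 8$ and $r$ has no prime factor $\equiv3\pmod4$.

There are infinitely many such $r$. They include $10$ and $24$, where the Welch bound is known never to be attained with $m>1$.

The closest earlier work is that of Xia [6], who studies difference sets through a polynomial system in the Gauss sums. The vectors we use solve his system with his variable $g_0$ equal to $0$. That value is irrelevant to the exact problem and is set aside in [6, Theorem 4.5], although our vector for $r=10$ is implicit in his computer calculations. Our contribution is an infinite family of such solutions, together with a proof that they are limits of actual Gauss sums.

## II. From Inner Products to Gauss Sums

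Fix $r\ge3$. Put $\zeta=e^{2\pi i/r}$ and $E=\mathbb Q(\zeta)$, and let $\mathbb T$ be the unit circle. For $z=(z_1,\dots,z_{r-1})\in\mathbb T^{r-1}$ we set $z_0=0$, read indices modulo $r$, and define
$$\hat z(t)=\sum_j z_j\zeta^{jt},\qquad P(z)=\max_t|\hat z(t)|,\qquad A_z(s)=\sum_j z_{j+s}\overline{z_j}.$$
Then
$$|\hat z(t)|^2=r-1+\sum_{s\ne0}A_z(s)\zeta^{st}.\tag{1}$$
Thus $P(z)\ge\sqrt{r-1}$, with equality exactly when $A_z(s)=0$ for all $s\ne0$. In that case we call $z$ *flat*.

**Definition 3.** Let $\mathfrak p\nmid r$ be a prime ideal of $E$ with residue field $F$. Let $\chi$ be the character of $F^\times$ of order $r$ given by $\chi(x)\equiv x^{(|F|-1)/r}\pmod{\mathfrak p}$, and let $\psi$ be a nontrivial additive character of $F$. The *Gauss vector* $z(\mathfrak p,\psi)\in\mathbb T^{r-1}$ has entries
$$z_j=-\frac{G(\chi^j)}{\sqrt{|F|}},\qquad G(\chi^j)=\sum_{x\in F^\times}\chi^j(x)\psi(x).$$

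**Lemma 1.** *Let $n\equiv1\pmod r$ be prime, and let $z$ be a Gauss vector of a prime ideal above $n$. Then*
$$\left|(n-1)\mu-\sqrt n\,P(z)\right|\le1,\qquad (n-1)\mu_W=\sqrt{(r-1)n+1}.$$
*In particular, $\mu/\mu_W=P(z)/\sqrt{r-1}+O_r(n^{-1/2})$.*

*Proof.* Write $\psi(x)=\omega^{bx}$. The indicator function of $K$ is $\frac1r\sum_{j=0}^{r-1}\chi^j$, so for $a\neq0$,
$$(n-1)c_{ab}=-1-\sqrt n\sum_{j=1}^{r-1}\overline{\chi(a)}^{\,j}z_j .$$
As $a$ varies, $\overline{\chi(a)}$ takes every value $\zeta^t$. This proves the inequality. The formula for $\mu_W$ follows from $n-1=rm$. ∎

We therefore need to know where Gauss vectors accumulate. For $\mathbf e\in\mathbb Z^{r-1}$, write $z^{\mathbf e}=\prod_jz_j^{e_j}$.

**Definition 4.** Let $\Lambda$ be the group of all $\mathbf e\in\mathbb Z^{r-1}$ such that $z^{\mathbf e}=1$ for every Gauss vector $z$. Let
$$\mathcal T=\{z\in\mathbb T^{r-1}: z^{\mathbf e}=1\text{ for all }\mathbf e\in\Lambda\}.$$

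Gauss vectors satisfy $z_jz_{r-j}=\chi(-1)^j$. Hence the compact group $\mathcal T$ is the disjoint union of the open and closed sets
$$\mathcal T^{\pm}=\{z\in\mathcal T: z_jz_{r-j}=(\pm1)^j\text{ for }0<j<r\}.$$
The Gauss vectors above a prime $n=rm+1$ lie in $\mathcal T^+$ if $m$ is even and in $\mathcal T^-$ if $m$ is odd.

**Theorem 2.** *Let $z\in\mathcal T^\pm$ and $\varepsilon>0$. A positive proportion of the primes $n=rm+1$ satisfy $(-1)^m=\pm1$ and*
$$\left|\frac{\mu}{\mu_W}-\frac{P(z)}{\sqrt{r-1}}\right|<\varepsilon .$$
*Consequently $L_r=\min_{\mathcal T}P/\sqrt{r-1}$, and likewise for $L_r^\pm$ and $\mathcal T^\pm$.*

Here "positive proportion" means positive lower density. The proof, in Appendix A, is a standard application of theorems of Weil and Hecke. Related equidistribution results and groups appear in [11], [12].

In particular, $L_r=1$ if and only if $\mathcal T$ contains a flat vector.

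## III. Flat Vectors from Conference Matrices

Let $q$ be an odd prime power and let $r=q+1$. Choose $\alpha\in\mathbb F_{q^2}^\times$ of order $r$. Let $\rho$ be the quadratic character of $\mathbb F_q^\times$, extend it to a character $\lambda$ of $\mathbb F_{q^2}^\times$, and put $\lambda(0)=0$.

**Definition 5.** The *Paley vector* has entries $z_j=i^{r/2}\lambda(1-\alpha^j)$.

Up to phases, this is the first row of Paley's conference matrix in the negacyclic form of Delsarte, Goethals and Seidel [13]. The next lemma is the classical orthogonality of its rows.

**Lemma 2.** *The Paley vector is flat.*

*Proof.* Let $s\not\equiv0\pmod r$ and $\beta=\alpha^s$. Then
$$A_z(s)=\sum_{x\in\langle\alpha\rangle,\ x\ne1}\lambda\!\left(\frac{1-\beta x}{1-x}\right).$$
Since $x^q=x^{-1}$ and $\beta^q=\beta^{-1}$, each argument $y=(1-\beta x)/(1-x)$ satisfies $y^q=y/\beta$. The $q$ arguments are distinct because $\beta\ne1$, so they are all the solutions of this equation. Multiplication by a nonsquare of $\mathbb F_q$ permutes these solutions and changes the sign of $\lambda$. Hence $A_z(s)=0$. ∎

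The link with Gauss sums is the factorization of $1-x^\ell$. For a prime $\ell\mid r$ and $\ell j\not\equiv0\pmod r$, it gives
$$\prod_{h=0}^{\ell-1}z_{j+hr/\ell}=\rho(\ell)\,z_{\ell j}\prod_{h=1}^{\ell-1}z_{hr/\ell}.\tag{2}$$
By the Hasse–Davenport product formula [5], a Gauss vector satisfies (2) with $\overline{\chi(\ell)}^{\,\ell j}$ in place of $\rho(\ell)$. So if $\rho(\ell)=1$, the Paley vector imitates the Gauss sums of a field in which $\ell$ is an $r$-th power.

## IV. Frames that Approach the Welch Bound

Identity (2) is not enough to place the Paley vector in $\mathcal T$. Yamamoto [14] showed that Gauss sums obey relations beyond the reflection and product formulas, involving signs that those formulas do not determine. The following lemma lets us treat all relations at once.

**Lemma 3.** *Let $\mathbf e\in\Lambda$. Then $\sum_je_j$ is an even integer $2d$, and*
$$\prod_{j=1}^{r-1}(1-\zeta^j)^{e_j}=(-1)^dR\,\Omega^{-2},\tag{3}$$
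*where $R$ is a product of integer powers of primes dividing $r$, and $\Omega\in E^\times$ satisfies $\overline\Omega=(-1)^d\Omega$.*

The proof is in Appendix B.

**Theorem 3 ($r-1$ a prime power).** *Let $q$ be an odd prime power and let $r=q+1$. Suppose that every prime factor of $r$ is a square in $\mathbb F_q$. Then $L_r=1$. Moreover, for every $\varepsilon>0$, the cyclic frame of index $r$ satisfies*
$$\mu\le(1+\varepsilon)\mu_W$$
*for a positive proportion of the primes $n\equiv1\pmod r$.*

*Proof.* By Theorem 2 and Lemma 2, it suffices to show that the Paley vector $z$ satisfies $z^{\mathbf e}=1$ for every $\mathbf e\in\Lambda$. Fix $\mathbf e$, take $d,R,\Omega$ from Lemma 3, and let $S$ be the left side of (3).

Let $\mathcal O=\mathbb Z[\zeta,1/r]$. Since $\alpha$ has order $r$, there is a ring homomorphism $\phi:\mathcal O\to\mathbb F_{q^2}$ with $\phi(\zeta)=\alpha$. Because $\alpha^q=\alpha^{-1}$, we have $\phi(\overline x)=\phi(x)^q$ for all $x\in\mathcal O$.

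The elements $1-\zeta^j$ are units of $\mathcal O$, since their product is $r$. So $S$ and $R$ are units, and by (3) so is $\Omega^2$. As $\mathcal O$ is integrally closed, $\Omega$ is a unit as well. From $\overline\Omega=(-1)^d\Omega$ we obtain
$$\phi(\Omega)^{q-1}=(-1)^d.$$

By (3), $S$ is real, so $\phi(S)\in\mathbb F_q^\times$. The hypothesis gives $\phi(R)^{(q-1)/2}=1$. Applying $\phi$ to (3) and raising to the power $(q-1)/2$ yields
$$\phi(S)^{(q-1)/2}=(-1)^{d(q-1)/2}(-1)^d=(-1)^{dr/2}.$$
By Euler's criterion, $\lambda(\phi(S))=\rho(\phi(S))=(-1)^{dr/2}$. Therefore
$$z^{\mathbf e}=(i^{r/2})^{2d}\,\lambda(\phi(S))=(-1)^{dr/2}(-1)^{dr/2}=1.\qquad∎$$

*Remark.* The value $\rho(\ell)$ is the Jacobi symbol $\left(\frac{\ell}{q}\right)$. So $\rho(2)=1$ exactly when $r\equiv0,2\pmod8$. For an odd prime $\ell\mid r$, quadratic reciprocity gives $\rho(\ell)=(-1)^{\frac{\ell-1}2\cdot\frac r2}$. This turns the hypothesis into the condition stated in Section I. It holds for every prime $q\equiv7\pmod8$ and every odd square prime power $q$. The indices up to $200$ that it covers are
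$$8,\ 10,\ 24,\ 26,\ 32,\ 48,\ 50,\ 72,\ 74,\ 80,\ 82,\ 104,\ 122,\ 128,\ 152,\ 168,\ 170,\ 192,\ 194,\ 200.$$

Theorem 3 also has a combinatorial form. Let $a_t$ be the number of ways to write $t$ as a difference of two elements of $K$. For $t\neq0$, a difference set has $a_t=(m-1)/r$, while the standard estimate for a subgroup of index $r$ allows an error $O_r(\sqrt n)$.

**Corollary 1.** *For each $r$ in Theorem 3, there is an infinite sequence of primes along which*
$$\max_{t\ne0}\left|a_t-\frac{m-1}r\right|=o(\sqrt n).$$

*Proof.* Choose primes with $\mu/\mu_W\to1$, and put $\epsilon_b=|c_b|^2-\mu_W^2$ for $b\ne0$. These numbers are constant on the $r$ cosets of $K$. They sum to zero by tightness and are bounded above by $o(1/n)$, so $|\epsilon_b|=o(1/n)$. Fourier inversion of $m^2|c_b|^2=\sum_ta_t\omega^{bt}$ gives
$$a_t-\frac{m-1}r=\frac{m^3}n\sum_b\epsilon_b\,c_{-bt}\qquad(t\neq 0),$$
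where $b$ runs over coset representatives. Since $c_{-bt}=O(n^{-1/2})$, the right side is $o(\sqrt n)$. ∎

For $r=10$ we can recognize good primes explicitly. This gives a check on Theorem 3 that does not use Lemma 3.

**Theorem 4 ($r=10$).** *Let $n\equiv11\pmod{20}$ be prime. Suppose that integers $x,u,v,w$, with $x$ even, satisfy Dickson's system*
$$16n=x^2+50u^2+50v^2+125w^2,\qquad xw=v^2-4uv-u^2,\qquad x\equiv1\ (\mathrm{mod}\ 5).\tag{4}$$
*Then the cyclic frame of index $10$ satisfies*
$$\frac\mu{\mu_W}\le\left(1+\frac29\sqrt{\frac{16x^2+250(u^2+v^2)}n}\right)^{1/2}+\frac1{3\sqrt n}.$$

The proof is in Appendix C.

For example, the prime $n=15451$ has $(x,u,v,w)=(-4,10,2,44)$, which gives $\mu<1.14\,\mu_W$. The bound of [2] for odd $m$ is about $2.1\,\mu_W$ here. Any prime $n=125a^4+25a^2+1$ with $a$ odd has the solution $(-4,2a,2a,4a^2)$, and hence $\mu/\mu_W=1+O(n^{-1/4})$.

## V. Bounds on Coherence for the Remaining Indices

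When $m$ is even the inner products are real, and the frames stay away from the Welch bound. The next theorem extends the asymptotic bound $\mu\ge1/\sqrt m$, proved in [2] for $r=3$, and decides when it is sharp.

**Theorem 5 ($m$ even).** *For every $r\ge3$,*
$$L_r^+\ge\sqrt{\frac r{r-1}},$$
*with equality if and only if $r$ is prime. For odd $r$, the same statement holds for $L_r$.*

The proof is in Appendix D.

A further family of indices comes within a factor $1+O(1/r)$ of the Welch bound.

**Theorem 6 ($r+1$ a prime power).** *If $r\ge3$ and $r+1$ is a prime power, then $L_r\le\sqrt{(r+1)/(r-1)}$.*

*Proof.* A prime ideal of $E$ dividing $r+1$ has residue field $F=\mathbb F_{r+1}$, and $\chi$ is injective on $F^\times$. Let $z\in\mathcal T$ be a Gauss vector of this ideal. If $\chi(a)=\zeta^{-t}$, orthogonality of characters gives
$$\hat z(t)=-\frac{r\psi(a)+1}{\sqrt{r+1}}.$$
So $P(z)\le\sqrt{r+1}$, and Theorem 2 applies. ∎

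The indices $4$ and $6$ can be handled directly.

For $r=4$, equation (6) in Appendix A shows that every $\mathbf e\in\Lambda$ has $e_1=e_3$ and $e_2$ even. Then $z^{\mathbf e}=\chi(-1)^{e_1}$ on Gauss vectors, so $e_1$ is even too. Hence $\mathcal T$ contains the flat vector $(e^{\pi i/4},1,e^{3\pi i/4})$, and $L_4=1$.

For $r=6$ and $m$ odd, the product formula gives $z_1=hz_2^2z_3$ with $h^3=1$. Together with $z_jz_{6-j}=(-1)^j$, this yields
$$A_z(2)=(1+2\overline h)\,\overline{z_2}^{\,2}+h^2z_2^4,\qquad\text{so}\qquad|A_z(2)|\ge\sqrt3-1 .$$
No limit of such vectors is flat, so $L_6^->1$. With Theorem 5, we get $L_6>1$. Thus the hypothesis on squares in Theorem 3 cannot simply be dropped.

Table I collects these results. Among the indices $2\le r\le11$, the Welch bound is approached exactly for $r=2,4,8,10$.

**Table I. The best asymptotic ratio of coherence to the Welch bound**

| $r$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
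|---|---|---|---|---|---|---|---|---|---|---|
| $L_r^2$ | $1$ | $3/2$ | $1$ | $5/4$ | in $(1,7/5]$ | $7/6$ | $1$ | $>9/8$ | $1$ | $11/10$ |

## VI. Conclusion

For infinitely many fixed indices $r$, the cyclic frames of index $r$ come arbitrarily close to the Welch bound in ratio, and each prescribed accuracy is reached by a positive proportion of primes. No odd index has this property, and for odd prime indices we have found the exact limiting ratio.

We have not classified the even indices with $L_r=1$. By Theorems 2 and 5, this amounts to deciding when $\mathcal T^-$ contains a flat vector. We know of no examples besides $2$, $4$ and those of Theorem 3.

## Appendix A: Proof of Theorem 2

Call $\mathbf e\in\mathbb Z^{r-1}$ *balanced* if $\sum_jje_j\equiv0\pmod r$. Replacing $\psi(x)$ by $\psi(ax)$ multiplies $z(\mathfrak p,\psi)^{\mathbf e}$ by $\overline{\chi(a)}^{\,\sum je_j}$. If $\mathbf e$ is not balanced, this monomial therefore averages to zero over $\psi$, and $\mathbf e\notin\Lambda$. If $\mathbf e$ is balanced, the monomial does not depend on $\psi$, and we call it $J_{\mathbf e}(\mathfrak p)$.

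For $u\in(\mathbb Z/r\mathbb Z)^\times$, let $\sigma_u$ be the automorphism $\zeta\mapsto\zeta^u$ of $E$. For balanced $\mathbf e$, define the integers
$$d_u(\mathbf e)=\sum_je_j\{uj/r\},$$
where braces denote the fractional part. We use two classical results.

**Weil [15].** *For balanced $\mathbf e$, the function $J_{\mathbf e}$ extends to a unitary Hecke character of $E$ whose modulus involves only primes dividing $r$. For $x\in E^\times$ congruent to $1$ to this modulus,*
$$J_{\mathbf e}((x))=\prod_u\left(\frac{\sigma_u^{-1}x}{|\sigma_u^{-1}x|}\right)^{d_{-u}(\mathbf e)}.\tag{5}$$

**Hecke (see [16, Ch. XV]).** *If a unitary Hecke character $J$ is not of the form $\mathfrak a\mapsto(N\mathfrak a)^{it}$ with $t$ real, then $\sum_{N\mathfrak p\le X}J(\mathfrak p)=o(X/\log X)$.*

Let $\mathbf e\notin\Lambda$ be balanced, so that $J_{\mathbf e}$ is nontrivial. By (5), $J_{\mathbf e}((x))=1$ for all positive integers $x$ in an arithmetic progression. Hence $J_{\mathbf e}$ is not of the form $N^{it}$, and its mean over prime ideals tends to zero. Prime ideals of degree greater than one have density zero and may be discarded.

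Now choose a prime $n\le X$ with $n\equiv1\pmod r$, then one of the $\varphi(r)$ prime ideals $\mathfrak p$ above it, and then $\psi$, each uniformly at random. We have shown that for every $\mathbf e\notin\Lambda$, the mean of $z(\mathfrak p,\psi)^{\mathbf e}$ tends to $0$ as $X\to\infty$. Every nontrivial character of $\mathcal T$ has the form $z\mapsto z^{\mathbf e}$ with $\mathbf e\notin\Lambda$. By Weyl's criterion, the Gauss vectors become equidistributed for the Haar measure of $\mathcal T$.

Every neighborhood of a point of $\mathcal T^\pm$ has positive Haar measure, and $P$ is continuous. The first assertion now follows from Lemma 1. The formulas for $L_r$ and $L_r^\pm$ follow because each Gauss vector lies in the compact set $\mathcal T^\pm$ given by the parity of $m$. ∎

We record one more consequence of (5). If $\mathbf e\in\Lambda$, the right side of (5) equals $1$ on a dense subset of $E\otimes\mathbb R$, which forces $d_u=d_{-u}$. Since $d_u+d_{-u}=\sum_je_j$, we obtain
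$$d_u(\mathbf e)=\tfrac12\sum_je_j\in\mathbb Z\qquad\text{for all }u\text{ and all }\mathbf e\in\Lambda.\tag{6}$$

## Appendix B: Gamma Monomials, and Proof of Lemma 3

Let $\delta_1,\dots,\delta_{r-1}$ be the standard basis of $\mathbb Z^{r-1}$. We use two published results. Both concern a balanced vector $\mathbf e$ with nonnegative entries for which $d_u(\mathbf e)$ has the same value $d$ for all $u$.

**Deligne [17, Theorems 7.15 and 7.18].** *The number*
$$\Omega(\mathbf e)=(2\pi i)^{-d}\prod_j\Gamma(j/r)^{e_j}$$
*is algebraic and generates an abelian extension of $E$. For all but finitely many $\mathfrak p$, the Frobenius element at $\mathfrak p$ multiplies $\Omega(\mathbf e)$ by $J_{\mathbf e}(\mathfrak p)^{\pm1}$.*

The sign in the exponent depends only on conventions and will not matter.

**Koblitz and Ogus [18].** *The vector $\mathbf e$ is a rational linear combination of the vectors*
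$$\delta_j+\delta_{r-j}\quad(0<j<r),\qquad\quad\delta_{r-\ell j}+\sum_{h=0}^{\ell-1}\delta_{j+hr/\ell}\quad(\ell\mid r\text{ prime},\ 0<j<r/\ell).\tag{7}$$

We will compare $\Omega^2$ with a product of sines, an idea that is central to the work of Das [19] and Anderson [20].

*Proof of Lemma 3.* The group $\Lambda$ contains every $2(\delta_j+\delta_{r-j})$. So each element of $\Lambda$ is a difference of two elements of $\Lambda$ with positive entries. The conclusion of the lemma is multiplicative in $\mathbf e$, so we may assume that $\mathbf e$ has positive entries. By (6), $\sum_je_j=2d$ for an integer $d$, and $d_u(\mathbf e)=d$ for all $u$.

Put $\Omega=\Omega(\mathbf e)$. Since $J_{\mathbf e}=1$, Deligne's theorem and the Chebotarev density theorem give $\Omega\in E$. The definition of $\Omega$ shows that $\overline\Omega=(-1)^d\Omega$.

Let $S=\prod_j(1-\zeta^j)^{e_j}$. From $1-e^{2\pi ix}=-ie^{\pi ix}\cdot2\sin\pi x$ we obtain
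$$\sigma_uS=(-i)^{2d}e^{\pi id_u(\mathbf e)}\prod_j\left(2\sin\pi\{uj/r\}\right)^{e_j}=\prod_j\left(2\sin\pi\{uj/r\}\right)^{e_j}.\tag{8}$$
Thus $S$ is totally positive. Define
$$R=R(\mathbf e)=\prod_j\left(\frac{\Gamma(j/r)}{\Gamma(1-j/r)}\right)^{e_j}.$$
Euler's reflection formula can be written as
$$\frac{\Gamma(x)^2}{2\pi}=\frac1{2\sin\pi x}\cdot\frac{\Gamma(x)}{\Gamma(1-x)}.$$
Taking the product over $x=j/r$ with exponents $e_j$, and using (8) with $u=1$, gives $\Omega^2=(-1)^dR/S$. This is (3). It also shows that $R=S\,\Omega\overline\Omega$ is a totally positive element of $E$.

It remains to identify $R$. The function $\log R(\cdot)$ is linear, and it vanishes on the vectors of the first kind in (7). For a vector of the second kind, apply Gauss's multiplication formula
$$\prod_{h=0}^{\ell-1}\Gamma(x+h/\ell)=(2\pi)^{(\ell-1)/2}\,\ell^{1/2-\ell x}\,\Gamma(\ell x)$$
at $x=j/r$ and at $x=1/\ell-j/r$. This gives $R(\cdot)=\ell^{1-2\ell j/r}$ on that vector.

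By the theorem of Koblitz and Ogus, some power $R^N$ with $N\ge1$ is therefore a product of integer powers of primes dividing $r$. Every conjugate of $R$ is a positive $N$-th root of this rational number, so all conjugates of $R$ coincide. Hence $R$ is a positive rational number involving only primes dividing $r$. ∎

## Appendix C: $r=10$, and Proof of Theorem 4

For characters modulo $n$ with $\eta$, $\theta$ and $\eta\theta$ nontrivial, let $J(\eta,\theta)=G(\eta)G(\theta)/G(\eta\theta)$ be the Jacobi sum. Let $\eta$ have order $5$, and put $J_1=J(\eta,\eta)$ and $J_2=J(\eta^2,\eta^2)$. We use two results of Dickson and Lehmer (see [5, Section 3.7] and [21]), valid for any solution of (4):

- The real parts of $J_1$ and $J_2$ are $(x\pm5\sqrt5\,w)/4$, in some order.
- $2$ is a fifth power modulo $n$ if and only if $x$ is even.

Let $z$ be a Gauss vector above $n$. Since $m$ is odd, the substitution $j\mapsto-s-j$ gives $A_z(s)=(-1)^sA_z(s)$. So $A_z(s)=0$ for odd $s$. For even $s\ne0$, put $\eta=\chi^s$. Then
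$$|A_z(s)|=\frac{|T(\eta)|}{\sqrt n},\qquad T(\eta)=\sum_{j\not\equiv0,-s}J(\eta,\chi^j).$$

Let $\nu=\chi^5$. Since $\eta(2)=1$, the product formula gives $G(\nu\eta^a)=G(\nu)G(\eta^{2a})/G(\eta^a)$ for $5\nmid a$. Together with $G(\eta^a)G(\eta^{-a})=n$, this evaluates the eight terms of $T(\eta)$:

| $\theta$ | $\eta$ | $\eta^2$ | $\eta^3$ | $\nu$ | $\nu\eta$ | $\nu\eta^2$ | $\nu\eta^3$ | $\nu\eta^4$ |
|---|---|---|---|---|---|---|---|---|
| $J(\eta,\theta)$ | $J_1$ | $J_2$ | $J_1$ | $J_1$ | $J_2$ | $\overline{J_2}$ | $J_2$ | $J_1$ |

Write $I_1,I_2$ for the imaginary parts of $J_1,J_2$. Then
$$T(\eta)=2x+i(4I_1+2I_2),\qquad T(\eta^2)=2x+i(4I_2-2I_1),$$
and the other two values of $T$ are the complex conjugates of these. From $|J_1|^2=|J_2|^2=n$ and (4) we get $I_1^2+I_2^2=\frac{25}4(u^2+v^2)$. So the four values of $|T|^2$ sum to $16x^2+250(u^2+v^2)$.

By (1) and the Cauchy–Schwarz inequality,
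$$P(z)^2\le9+2\sqrt{\frac{16x^2+250(u^2+v^2)}n}.$$
Lemma 1 gives $\mu/\mu_W\le P(z)/3+1/(3\sqrt n)$, which completes the proof. ∎

## Appendix D: $m$ Even, and Proof of Theorem 5

By Theorem 2, we must show that $\min_{\mathcal T^+}P\ge\sqrt r$, with equality exactly when $r$ is prime.

First let $r$ be prime. There are then no vectors of the second kind in (7), so every $\mathbf e\in\Lambda$ satisfies $e_j=e_{r-j}$. Hence $\mathcal T^+$ contains every $z\in\mathbb T^{r-1}$ with $z_jz_{r-j}=1$ for all $j$. Take $z_j$ to be the Legendre symbol $\left(\frac jr\right)$, multiplied by $i$ if $r\equiv3\pmod4$. Then $P(z)=\sqrt r$.

Now let $r\ge3$ be arbitrary, and suppose that $z\in\mathcal T^+$ has $P(z)\le\sqrt r$. We show that $P(z)=\sqrt r$ and that $r$ is prime.

The numbers $x_t=\hat z(t)/\sqrt r$ are real, lie in $[-1,1]$, and satisfy
$$\sum_tx_t=0,\qquad\sum_tx_t^2=r-1,\qquad\sum_tx_tx_{t+h}=-1\quad(h\ne0).\tag{9}$$
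Choose signs $s_t=\pm1$ with $s_tx_t=|x_t|$. Then
$$\Big|\sum_ts_t\Big|\le\sum_t|s_t-x_t|=\sum_t(1-|x_t|)\le\sum_t(1-x_t^2)=1.\tag{10}$$

*Even $r$.* Here (10) forces $\sum_ts_t=0$. Let $C(h)=\sum_ts_ts_{t+h}$. By (9) and (10), $|C(h)+1|\le2$ for $h\ne0$. An even number of the products $s_ts_{t+h}$ are negative, so $C(h)\equiv r\pmod4$. These two conditions leave a single possible value for $C(h)$, the same for every $h\ne0$. But
$$\sum_{h\ne0}C(h)=\Big(\sum_ts_t\Big)^2-r=-r,$$
so $r-1$ divides $r$. This is impossible.

*Odd $r$.* Here $\sum_ts_t$ is odd, so equality holds throughout (10). Thus exactly one $x_t$ is $0$ and the others are $\pm1$. In particular, $P(z)=\sqrt r$.

By (9), the $x_t$ form the circulant core of a real conference matrix. It is known that this forces $r$ to be prime [13], [22], [23], and we include a proof.

Shift the indices so that $x_0=0$. For $h\ne0$, the $r-2$ nonzero products $x_tx_{t+h}$ sum to $-1$, so $(r-1)/2$ of them are negative. Their product is $x_hx_{-h}$. Hence $x_{-h}=\epsilon x_h$, where $\epsilon=(-1)^{(r-1)/2}$. By (9), the polynomial $f(Y)=\sum_{t=0}^{r-1}x_tY^t$ therefore satisfies
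$$f(\xi)^2=\epsilon r\qquad\text{whenever }\xi^r=1,\ \xi\ne1.\tag{11}$$

Suppose that $r=\ell^ar'$ with $\ell$ prime, $\ell\nmid r'$ and $a\ge2$. By (11), $f(\xi)/\ell$ is an algebraic integer, so it lies in $\mathbb Z[\xi]$. Hence the cyclotomic polynomial $\Phi_{\ell^ab}$ divides $f$ modulo $\ell$ for each $b\mid r'$. These polynomials are pairwise coprime modulo $\ell$, and their product is $(Y^r-1)/(Y^{r/\ell}-1)$. Thus $Y^r-1$ divides $(Y^{r/\ell}-1)f(Y)$ modulo $\ell$. This gives $x_{r/\ell}\equiv x_0=0\pmod\ell$, a contradiction.

So $r$ is squarefree. Taking $\xi$ of prime order $\ell\mid r$ in (11) shows that $\sqrt{\epsilon r}\in\mathbb Q(e^{2\pi i/\ell})$. The only quadratic subfield of this field is $\mathbb Q\big(\sqrt{(-1)^{(\ell-1)/2}\ell}\,\big)$, so $r=\ell$. ∎
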